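# Almost Linear Spaces of Meanings: Worst-Case Stability of Ideal Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Trager et al. characterized the embeddings that are sums of "ideal words" in two ways: through vector analogies, and through conditional independence in a vision-language model. We study what survives when these conditions hold only up to a uniform error $\varepsilon$, with independence required at every unit image vector. We consider captions with $k$ factors of $n$ values each, Euclidean embeddings of unrestricted dimension, and the worst-case error of the best ideal words. Fix $\delta>0$. If $n\ge k^{1+\delta}$, the optimal guarantee under either condition has order $\varepsilon\sqrt k$. If $k\ge n^{1+\delta}$, it has order $\varepsilon\sqrt{n/\log n}\,\log k$ under conditional independence, and is within a factor $O(\sqrt{\log n})$ of this under analogies. The lower bounds come from unit-norm embeddings with "idioms." These pass both tests with vanishing error as $k$ grows, yet stay at constant distance from every sum of ideal words.

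## 1. Introduction

A caption such as "a small red car" is assembled from a few words, and it is useful when its embedding can be assembled in the same way. Trager et al. [1] call a family of embeddings *decomposable* if each one is a sum of vectors, one for each factor, and they call the summands *ideal words*. They give two exact tests. The first asks that all vector analogies hold. The second asks that a vision-language model (VLM) such as CLIP [2] make the factors conditionally independent given each image, assuming that the image vectors span the space.

Trained models pass these tests only approximately. It is therefore important to know whether a small error in a test implies that good ideal words exist. For the second test, this is an exchange of quantifiers. The scores of each image can be approximated by a sum over words, and we want a single set of word vectors that serves all images. Direct extensions of the proofs in [1] lose a factor $k-1$ in the number of factors, or $\sqrt d$ in the embedding dimension.

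In this paper, we determine how far these losses can be reduced. The obstruction resembles one that appears informally in [1]: idioms such as "green house," whose meaning changes once enough of their words occur together. Our results are the following.

- We show that analogies with error $\varepsilon$ yield ideal words with error $O(\varepsilon\min\{\sqrt k,\sqrt n\log k\})$ on every caption and in every dimension, where $n$ bounds the number of values of a factor (Section 3).
- We improve $\sqrt n$ to $\sqrt{n/\log n}$ when approximate conditional independence holds at every unit image vector (Section 4).
- We construct unit-norm embeddings showing that the rate $\sqrt k$ is optimal for both tests when $n\ge k^{1+\delta}$, and that the rate $\sqrt{n/\log n}\,\log k$ is optimal for the second test when $k\ge n^{1+\delta}$. An unnormalized variant shows that the loss $\sqrt d$ cannot in general be improved beyond order $\sqrt{d/\log d}$ (Section 5).

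## 2. Related Work

The exact characterizations of [1] were extended to general conditional independence relations in [3]. Uselis et al. [4] derive additive, orthogonal representations from exact requirements on compositional generalization, and suggest relaxing their stability requirement as future work. Nielsen et al. [5] show that models that are close in KL divergence can have dissimilar representations. Our hypothesis bounds every log-probability, so it is much stronger than closeness in KL divergence.

For scalar embeddings and binary factors, our question about analogies is the *approximate modularity* problem. Kalton and Roberts [6] proved that the loss is then an absolute constant; see [7, 8, 9] for algorithms and better constants. For values in a Hilbert space, the loss is known to be unbounded [10, Corollary 4.5]. That fact belongs to the theory of twisted sums of Banach spaces [11, 12, 13, 14]. Our logarithmic lower bound for $n=2$ is a finite form of this phenomenon, and we do not regard it as new. To our knowledge, the matching upper bound, the polynomial lower bounds for large vocabularies, and the sharp dependence on $n$ have not appeared before.

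Several ingredients are borrowed. The logarithmic phase in our construction adapts the Kalton–Peck map [12] and John's spiral [15]. Arguments that double the number of summands go back to Enflo, Lindenstrauss and Pisier [11]. Exchanging blocks between independent samples is the recombination operation studied in [16]. Lemma 2 is a standard optimality criterion, whose scalar form is used in [7].

## 3. Nearly Decomposable Embeddings

Let $\mathcal Z=[n]^k$ with $k,n\ge2$, and call its elements *captions*. An embedding is a map $z\mapsto u_z$ into a finite-dimensional Euclidean space $V$. It is *decomposable* if $u_z=\sum_i u_{i,z_i}$ for some vectors $u_{i,a}$. Scalar decomposable maps are also called *additive*. Logarithms are natural, and $c,C$ denote positive constants that depend only on their subscripts.

**Definition 1** (Distance and analogy error). The distance of $u$ from decomposability is
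$$D(u)=\min_{\tilde u\text{ decomposable}}\ \max_{z\in\mathcal Z}\|u_z-\tilde u_z\|.$$
Its analogy error is
$$\Delta(u)=\max\|u_{(x,y)}-u_{(x',y)}-u_{(x,y')}+u_{(x',y')}\|,$$
where the maximum is over $I\subset[k]$, $x,x'\in[n]^I$ and $y,y'\in[n]^{[k]\setminus I}$.

Lemma 2 of [1] says that $D(u)=0$ if and only if $\Delta(u)=0$. Its telescoping proof gives $D(u)\le(k-1)\Delta(u)$.

Both quantities are unchanged if we add a decomposable map, duplicate a word, or append a factor on which $u$ does not depend. In particular, our upper bounds also cover factors of unequal sizes, each at most $n$.

**Lemma 2** (Extremal captions). *Suppose that a best decomposable approximation has been subtracted from $u$, so that $\max_z\|u_z\|=D(u)>0$. Then there is a random caption $X$ such that $\psi=u_X/D(u)$ satisfies*
$$\|\psi\|=1,\qquad \mathbb E[\psi\mid X_i]=0\quad(i=1,\dots,k).$$
*Consequently, $D(u)^2$ is the largest least-squares residual over all distributions $p$ on captions:*
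$$D(u)^2=\max_p\ \min_{\tilde u\text{ decomposable}}\ \mathbb E_{z\sim p}\|u_z-\tilde u_z\|^2.$$

Thus $D(u)$ describes the approximation problem of [1, Proposition 4] when words may be correlated.

**Theorem 3** (Stability of analogies). *Every embedding of $[n]^k$ satisfies*

1. $D(u)\le(1+\sqrt2)\sqrt k\;\Delta(u)$,
2. $D(u)\le C\sqrt n\,\log(kn)\,\Delta(u)$.

These bounds concern the best ideal words, which solve a convex program. Uniform averaging does not achieve them in general.

**Example 4.** Let $n\ge k$. Put $u_z=1$ if some $z_i$ equals $1$, and $u_z=0$ otherwise. Then $D(u)\le1/2$ and $\Delta(u)\le2$. The averaging formula of [1] with uniform weights has error $(k-1)(1-1/n)^k\ge(k-1)/4$ at the caption $(1,\dots,1)$.

## 4. Nearly Decomposable Embeddings in Vision-Language Models

Given a unit image vector $v$, a VLM with inverse temperature $\gamma$ assigns the probabilities $p(z\mid v)\propto\exp(\gamma\langle u_z,v\rangle)$. We define the *independence error* as
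$$\eta(u)=\max_{\|v\|=1}\ \min_{h\text{ additive}}\ \max_z|\langle u_z,v\rangle-h(z)|.$$
It has the same invariances as $D$ and $\Delta$. The next lemma explains its name.

**Lemma 5.** *With $q$ ranging over positive product distributions on $\mathcal Z$,*
$$\gamma\,\eta(u)\le\max_{\|v\|=1}\ \min_q\ \max_z\left|\log\frac{p(z\mid v)}{q(z)}\right|\le2\gamma\,\eta(u).$$
*Moreover, if $d=\dim V$, then $\Delta(u)/4\le\eta(u)\le D(u)\le\sqrt d\,\eta(u)$.*

The following is a quantitative form of [1, Proposition 7 and Corollary 8] that does not involve the dimension.

**Theorem 6** (Stability of conditional independence). *Every embedding of $[n]^k$ satisfies $D(u)\le C\,R(k,n)\,\eta(u)$, where*
$$R(k,n)=\min\Big\{\sqrt k,\ \sqrt{\frac n{\log n}}\,\log k\Big\}.$$

The proof encodes the extremal captions of Lemma 2 in a mixture of Gaussians. Averaging two independent copies of this mixture costs only $O(\eta(u))$. After $O(\log(kn))$ such steps, the correlation with $\psi$ is negligible.

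## 5. Embeddings with Idioms

We now construct the examples. We start from the centered one-hot embedding
$$b_z=\frac1{\sqrt k}\sum_{i=1}^k\Big(e_{i,z_i}-\frac1n\sum_{a=1}^n e_{i,a}\Big)\in\mathbb R^{kn}.$$
Choose $N=2kn$ captions $x^1,\dots,x^N$, which we call *idioms*. Let $A$ be the matrix with rows $b_{x^j}$. The overlap of a caption $z$ with the $j$-th idiom is the additive function
$$t_j(z)=(Ab_z)_j=\frac{|\{i:z_i=x^j_i\}|}{k}-\frac1n.$$

Fix thresholds $0<\tau_0<\tau_1\le1/2$, and write $\bar t$ for $|t|$ clipped to $[\tau_0,\tau_1]$. Set
$$L=\log\frac{\tau_1}{\tau_0},\qquad\theta(t)=\frac\pi L\log\frac{\bar t}{\tau_0}.$$
For $M\ge\|A\|$, define
$$u_z=\Big(\tfrac1M\big(t_j(z)\,e^{\mathrm i\theta(t_j(z))}\big)_{j\le N},\ \ \big(I-M^{-2}A^\top A\big)^{1/2}b_z,\ \ n^{-1/2}\Big).\tag{1}$$
We view this as a vector in $\mathbb C^N\oplus\mathbb R^{kn}\oplus\mathbb R\cong\mathbb R^{5kn+1}$. The phases do not affect norms, so $\|u_z\|^2=\|b_z\|^2+1/n=1$.

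The $j$-th coordinate has a literal reading when the overlap is small, and changes sign when the overlap is large. A unit image vector can have a large component along only a few idioms. Its additive approximation can use the idiomatic reading for these and the literal reading for the others. A common set of ideal words must instead reproduce all $2kn$ idioms, and it has too few dimensions to do so.

**Theorem 7** (Idioms). *There is an absolute constant $c>0$ such that, in each case below, some embedding of $[n]^k$ by unit vectors has $D(u)\ge c$ and the stated independence error.*

1. *If $\delta>0$ and $n\ge k^{1+\delta}$, then $\eta(u)\le C_\delta/\sqrt k$.*
2. *If $k\ge384\,n\log k$, then $\displaystyle\eta(u)\le C\sqrt{\frac{\log n}{n}}\Big/\log\frac{k}{96\,n\log k}$.*

*In both cases, there is a set of at most $2kn$ captions on which every decomposable approximation has root mean square error at least $c$.*

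Let $K_{\rm an}(k,n)$ and $K_{\rm ci}(k,n)$ be the suprema of $D(u)/\Delta(u)$ and $D(u)/\eta(u)$, respectively, over non-decomposable embeddings of $[n]^k$ in all dimensions.

**Corollary 8** (Optimal stability constants). *For all $k,n\ge2$,*
$$c\,R(k,n)/\log k\le K_{\rm ci}(k,n)\le C\,R(k,n).$$
*For fixed $\delta>0$, the following hold with constants depending only on $\delta$.*

1. *If $n\ge k^{1+\delta}$, then $K_{\rm ci}\asymp K_{\rm an}\asymp\sqrt k$.*
2. *If $k\ge n^{1+\delta}$, then $K_{\rm ci}\asymp\sqrt{n/\log n}\,\log k$ and $K_{\rm ci}/4\le K_{\rm an}\le C\sqrt n\log k$.*

*In particular, both constants have order $\log k$ for each fixed $n$.*

If we drop normalization, the gap already occurs in a dimension close to the number of factors.

**Proposition 9.** *Let $k\ge96$, $n=k^2$ and $d=\lceil k\log k\rceil$. There is an embedding of $[n]^k$ in $\mathbb R^d$, not necessarily by unit vectors, with $D(u)\ge1/2$ and $\eta(u)\le C/\sqrt k$. Hence $D(u)\ge c\sqrt{d/\log d}\;\eta(u)$.*

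## 6. Conclusion

Neither characterization of ideal words has a worst-case approximate version with a universal constant, even for normalized embeddings. The unavoidable loss is logarithmic in the number of factors for a fixed vocabulary, and becomes a square root for large vocabularies.

Two gaps remain. When $k=n^{1+o(1)}$, our bounds on $K_{\rm ci}$ differ by a factor of at most $O(\log k)$. When $k\ge n^{1+\delta}$, our bounds on $K_{\rm an}$ differ by a factor of order $\sqrt{\log n}$. Our examples also require many factors. They limit what the two tests can certify, and we do not claim that trained encoders behave like them.

# Supplementary Material

Appendix A contains the proofs. Appendix B compares our results with the mean-square error under product weights.

## A. Proofs

Besides standard probabilistic inequalities, we use three published results.

- **Kalton–Roberts [6].** Let $g$ be a real function on the subsets of a finite set, with $|g(W\cup W')-g(W)-g(W')|\le\varepsilon$ for all disjoint $W,W'$. Then $g$ is uniformly within $45\varepsilon$ of a function of the form $W\mapsto\sum_{w\in W}\mu_w$.
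- **Bandeira–van Handel [17, Theorem 3.1 and Corollary 3.2].** Take a $p\times p'$ zero-one matrix with at most $r$ ones per row and $r'$ per column, and multiply its entries by independent random signs. The expected operator norm is at most $C(\sqrt r+\sqrt{r'}+\sqrt{\log\min(p,p')})$.
- **Chevet's inequality [18, Section 8.7].** Let $\rho$ be a seminorm on $\mathbb R^p$, let $g$ be standard Gaussian in $\mathbb R^p$, and let $G$ be a $d\times p$ matrix with independent $\mathcal N(0,1/d)$ entries. Then
$$\mathbb E\max_{\|y\|=1}\rho(G^\top y)\le C\Big(\max_{\|v\|=1}\rho(v)+d^{-1/2}\,\mathbb E\rho(g)\Big).$$

When proving upper bounds, we write $D,\Delta,\eta$ for the three errors and assume that $\max_z\|u_z\|=D>0$.

**Proof of Lemma 2.** Consider the arrays $(u_z\mathbf 1_{z_i=a})_{i,a}\in V^{kn}$ for those $z$ with $\|u_z\|=D$. Suppose that their convex hull does not contain zero. By separation, there are vectors $h_{i,a}$ with $\langle u_z,\sum_ih_{i,z_i}\rangle>0$ for all such $z$. Subtracting a small multiple of this decomposable map decreases $\max_z\|u_z\|$, which is a contradiction. A convex combination equal to zero therefore exists, and it gives the law of $X$.

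Under this law, $u$ is orthogonal to every decomposable map, so the least-squares residual is $D^2$. Under any law, the approximation $\tilde u=0$ has residual at most $D^2$. ∎

**Proof of Theorem 3, part 1.** Append dummy factors until their number is $k'=2^J<2k$. Let $(X^s,\psi^s)$, $s\ge1$, be independent copies of the pair in Lemma 2. For $t=1,2,4,\dots,k'$, define a caption $Y^t$ by
$$Y^t_i=X^s_i\quad\text{when }i\equiv s\pmod t,\quad 1\le s\le t.$$
Put
$$\Lambda_t=\mathbb E\langle\psi^1+\dots+\psi^t,\ u_{Y^t}\rangle.$$
Then $\Lambda_1=D$. Also $\Lambda_{k'}=0$, because $\mathbb E[\psi^s\mid Y^{k'}]=\mathbb E[\psi^s\mid X^s_s]=0$.

For $t<k'$, let $Y=Y^t$, and build $Y'$ in the same way from samples $t+1,\dots,2t$. Let $I$ consist of the indices congruent to one of $1,\dots,t$ modulo $2t$. Then $W=(Y_I,Y'_{I^c})$ equals $Y^{2t}$. The caption $W'=(Y'_I,Y_{I^c})$ is obtained from $Y^{2t}$ by exchanging samples $s$ and $s+t$ for all $s\le t$.

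The sum $S=\sum_{s\le2t}\psi^s$ is invariant under this exchange, and its terms are independent and centered. Hence
$$2\Lambda_t-2\Lambda_{2t}=\mathbb E\langle S,\ u_Y+u_{Y'}-u_W-u_{W'}\rangle\le\Delta\,\mathbb E\|S\|\le\Delta\sqrt{2t}.$$
Summing over $t$ gives
$$D\le\frac\Delta2\sum_{j=1}^J2^{j/2}\le\frac{\sqrt{2k}}{2-\sqrt2}\,\Delta=(1+\sqrt2)\sqrt k\,\Delta.\qquad∎$$

The remaining upper bounds share the following lemma. We flatten matrices into vectors when taking covariances.

**Lemma 10** (Gaussian doubling). *Let $\omega$ be a random variable with finitely many values. Given $\omega$, let $(S,\xi)\in V\times\mathbb R^{k\times m}$ be centered and jointly Gaussian, with each row $\xi_i$ distributed as $\mathcal N(0,I_m)$. Put $\Gamma_\omega=\mathbb E[S\xi^\top\mid\omega]$, and suppose that*
$$\mathbb E\|S\|^2\le1,\qquad\mathbb E\,\Gamma_\omega=0,\qquad\mathbb E\|\Gamma_\omega\|_F^2\le k.$$
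*Let $H:\mathbb R^{k\times m}\to V$ be measurable with $\|H\|\le D$. Suppose that, for each unit $v$, the function $\langle v,H\rangle$ is uniformly within $\varepsilon$ of a sum of bounded measurable functions of single rows. Then, for every integer $J\ge0$,*
$$\mathbb E\langle S,H(\xi)\rangle\le3(J+1)\varepsilon+D\sqrt{2k/2^J}.$$

*Proof.* Let $(S'',\xi'')$ be a conditionally independent copy of $(S,\xi)$ given $\omega$. The pair $(S+S'',\xi+\xi'')/\sqrt2$ has the same law as $(S,\xi)$. By symmetry,
$$\mathbb E\langle S,H(\xi)\rangle=\sqrt2\,\mathbb E\Big\langle S,H\Big(\frac{\xi+\xi''}{\sqrt2}\Big)\Big\rangle.$$

Let $\zeta$ be any random matrix that is independent of $(\omega,S,\xi)$ and has standard Gaussian rows. The rows may depend on each other. Given $(\omega,S,\xi)$, corresponding rows of $\xi''$ and $\zeta$ have the same law. A sum of functions of single rows therefore has the same conditional expectation under both. The hypothesis on $H$, applied in the direction of $S$, gives
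$$\mathbb E\langle S,H(\xi)\rangle\le\sqrt2\,\mathbb E\Big\langle S,H\Big(\frac{\xi+\zeta}{\sqrt2}\Big)\Big\rangle+2\sqrt2\,\varepsilon.\tag{2}$$

First take $\zeta=\xi'$, where $(\omega',S',\xi')$ is an independent copy of the whole triple. By symmetry, the first term on the right of (2) equals the left side of (2) for the new triple
$$\Big((\omega,\omega'),\ \frac{S+S'}{\sqrt2},\ \frac{\xi+\xi'}{\sqrt2}\Big).$$
This triple satisfies the hypotheses of the lemma. Its conditional cross-covariance is $(\Gamma_\omega+\Gamma_{\omega'})/2$, so the expected squared Frobenius norm has been halved. After $J$ such steps, we have $\mathbb E\|\Gamma\|_F^2\le k/2^J$.

Apply (2) once more to the resulting triple, now taking $\zeta$ with independent standard Gaussian entries. Given $\omega$, the covariance $\Sigma$ of $\xi+\zeta$ satisfies $\Sigma\succeq I$. The vector
$$\mathbb E[S\mid\omega,\xi+\zeta]=\Gamma\Sigma^{-1}(\xi+\zeta)$$
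thus has conditional second moment $\operatorname{tr}(\Gamma\Sigma^{-1}\Gamma^\top)\le\|\Gamma\|_F^2$. The first term on the right of (2) is then at most $\sqrt2\,D\sqrt{k/2^J}$. We have used (2) exactly $J+1$ times, and $2\sqrt2<3$. ∎

**A Gaussian encoding of the extremal captions.** We now construct the triple to which Lemma 10 will be applied. By duplicating words, we may assume that $n$ is a power of two. Put $m=2n\ge4$.

We first make the marginals in Lemma 2 uniform. If word $a$ of factor $i$ has probability $p_i(a)$, replace it by at least $\lfloor np_i(a)\rfloor+1$ copies, using exactly $m$ copies in total for that factor. Call the resulting embedding $f:[m]^k\to V$. It has the same three errors as $u$, and $\|f_z\|\le D$.

With probability $1/2$, draw $(X,\psi)$ as in Lemma 2 and replace each word by a uniformly random copy. This gives each copy mass at most $1/m$. With the remaining probability, put $\psi=0$ and draw the words independently, with laws that bring every mass up to $1/m$. The resulting pair satisfies
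$$X_i\text{ is uniform on }[m],\qquad\|\psi\|\le1,\qquad\mathbb E[\psi\mid X_i]=0,\qquad\mathbb E\langle\psi,f_X\rangle=D/2.\tag{3}$$

Let $\omega=(X^s,\psi^s)_{s\le m}$ consist of independent copies of this pair, and let $g_1,\dots,g_m$ be independent standard Gaussians. We say that sample $s$ *owns* the entry $(i,a)$ if it is the only sample with $X^s_i=a$. Given $(X^s,\psi^s)$, sample $s$ owns $(i,X^s_i)$ with probability
$$q=(1-1/m)^{m-1}\ge1/e.$$
Set $\xi_{i,a}=g_s$ when $s$ owns $(i,a)$, and fill the unowned entries with fresh independent standard Gaussians. Finally, put
$$S=m^{-1/2}\sum_sg_s\psi^s.$$

Each sample owns at most one entry per row, so every row is standard Gaussian given $\omega$. Also $\mathbb E\|S\|^2\le1$. Column $(i,a)$ of $\Gamma_\omega$ is $\psi^s/\sqrt m$ if $s$ owns that entry, and is zero if the entry is unowned. Hence $\|\Gamma_\omega\|_F^2\le k$, and the mean of this column is $\sqrt m\,q\,\mathbb E[\psi\mathbf 1_{X_i=a}]=0$. The triple therefore satisfies the hypotheses of Lemma 10.

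Below, $U$ is the uniform distribution on $[m]$, $e_a$ is the point mass at $a$, and $\bar f$ is the uniform average of $f$.

**Proof of Theorem 3, part 2.** For a tuple $P=(P_1,\dots,P_k)$ of distributions on $[m]$, let $F(P)$ be the mean of $f$ under their product. We claim that
$$\Big\|F\Big(\frac{P+Q}2\Big)-\frac{F(P)+F(Q)}2\Big\|\le\frac\Delta2.\tag{4}$$
To see this, draw independent captions from $P$ and $Q$, and exchange their words on a uniformly random subset of the factors. Each resulting caption has the product law given by $(P+Q)/2$, so (4) follows from the definition of $\Delta$. In particular,
$$P+Q=P'+Q'\quad\Longrightarrow\quad\|F(P)+F(Q)-F(P')-F(Q')\|\le2\Delta.\tag{5}$$

For $W\subset[k]\times[m]$, define the distributions
$$P^W_i=U+\frac1m\sum_{a:(i,a)\in W}(e_a-U).$$
Let $H(\xi)=F(P^W)$, where $W$ is the set of positive entries of $\xi$. By (5), the Kalton–Roberts theorem applies to $W\mapsto\langle v,F(P^W)-\bar f\rangle$ with error $2\Delta$, for every unit $v$. Thus $H$ satisfies the hypotheses of Lemma 10 with $\varepsilon=90\Delta$.

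We next bound $\mathbb E\langle S,H(\xi)\rangle$ from below. Split the positive entries into the unowned ones $W_0$ and the owned ones $W_1$. By (5), $H(\xi)$ is within $2\Delta$ of
$$F(P^{W_1})+F(P^{W_0})-\bar f.$$
Given $\omega$, the last two terms are independent of the centered vector $S$, so they contribute zero.

Let $R^s_i=e_{X^s_i}$ if sample $s$ owns an entry in row $i$, and let $R^s_i=U$ otherwise. Put $Q^s=R^s$ if $g_s>0$, and $Q^s=(U,\dots,U)$ otherwise. Then $P^{W_1}=\frac1m\sum_sQ^s$. Applying (4) along a binary tree shows that $F(P^{W_1})$ is within $\frac\Delta2\log_2m$ of $\frac1m\sum_sF(Q^s)$. Integrating over the variables $g_s$ now gives
$$\mathbb E\langle S,H(\xi)\rangle\ge\frac{\mathbb E\langle\psi^1,F(R^1)-\bar f\rangle}{\sqrt{2\pi m}}-\Delta\Big(2+\frac12\log_2m\Big).$$

Fix $(X^1,\psi^1)$. The quantity $\langle\psi^1,F(R^1)-\bar f\rangle$ is a function of the set of rows in which sample $1$ owns an entry. By (5) and the Kalton–Roberts theorem, this function is within $90\Delta$ of an additive set function. Each row belongs to the set with probability $q$. The conditional expectation is therefore at least $q\langle\psi^1,f_{X^1}-\bar f\rangle-180\Delta$. By (3),
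$$\mathbb E\langle S,H(\xi)\rangle\ge\frac{qD}{2\sqrt{2\pi m}}-C\Delta\log m.$$

Apply Lemma 10 with $J=O(\log(km))$ chosen so that $\sqrt{2k/2^J}\le q/(4\sqrt{2\pi m})$. Rearranging gives $D\le C\sqrt m\log(km)\,\Delta$. ∎

**Proof of Lemma 5.** Suppose that $h$ is additive and $|\langle u_z,v\rangle-h(z)|\le\varepsilon$ for all $z$. The distribution proportional to $e^{\gamma h}$ is a product, and its log-normalizer differs from that of $p(\cdot\mid v)$ by at most $\gamma\varepsilon$. This proves the upper bound. The lower bound holds because the logarithm of a positive product distribution, plus any constant, is additive.

Additive functions satisfy all analogies. Taking $v$ in the direction of the largest analogy error therefore gives $\Delta\le4\eta$. Projecting a best decomposable approximation onto $v$ gives $\eta\le D$. Approximating each orthonormal coordinate separately gives $D\le\sqrt d\,\eta$. ∎

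**Proof of Theorem 6.** The bound $D\le C\sqrt k\,\eta$ follows from Theorem 3 and Lemma 5. If $k<n$, then $\sqrt k\le C\sqrt{n/\log n}\,\log k$ and we are done. It remains to prove that
$$D\le C\sqrt{n/\log n}\,\log(kn)\,\eta.$$

We use the same Gaussian encoding with a different function $H$. Choose $T$ such that $\Pr[g_1>T]=1/m$, and let $\varphi$ be the standard Gaussian density. Since $m\ge4$, Gaussian tail estimates give $T\ge c\sqrt{\log m}$. Also $\varphi(T)=\mathbb E[g_1\mathbf 1_{g_1>T}]\ge T/m$. Hence
$$\mu:=\sqrt m\,\varphi(T)\ge c\sqrt{\log m/m}.$$

Given $\xi$, draw a caption $Y$ with independent words as follows. If $\xi_{i,a}$ is the only entry of row $i$ above $T$, put $Y_i=a$. If there is no such entry, draw $Y_i$ uniformly. The function $H(\xi)=\mathbb E[f_Y\mid\xi]$ satisfies the hypotheses of Lemma 10 with $\varepsilon=\eta$, because the law of $Y_i$ depends only on row $i$.

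Fix $(X^1,\psi^1)$ and write $x=X^1$. Let $P^+$ and $P^-$ be the conditional laws of $Y$ given $g_1>T$ and $g_1\le T$, respectively. The law of $Y$ depends on $g_1$ only through this alternative, so
$$\mathbb E[g_1f_Y\mid X^1,\psi^1]=\varphi(T)\,\big(\mathbb E_{P^+}f-\mathbb E_{P^-}f\big).\tag{6}$$

We compute the $i$-th marginal of $P^+-P^-$. If sample $1$ does not own $(i,x_i)$, row $i$ does not involve $g_1$ and there is no contribution. If it does own this entry, the other $m-1$ entries of the row are independent standard Gaussians, independent of $g_1$. In that case, the law of $Y_i$ given $g_1>T$ is
$$U+q(e_{x_i}-U),$$
and its law given $g_1\le T$ is
$$U+\frac q{m-1}\sum_{a\ne x_i}(e_a-U)=U-\frac q{m-1}(e_{x_i}-U).$$
Ownership has probability $q$. The $i$-th marginal of $P^+-P^-$ is therefore $\kappa(e_{x_i}-U)$, where
$$\kappa=\frac{q^2m}{m-1}=(1-1/m)^{2m-3}\in[e^{-2},1].$$

It follows that the signed measure $P^+-P^--\kappa(e_x-U^{\otimes k})$ annihilates all additive functions. Its $\ell_1$ norm is at most $4$. By the definition of $\eta$,
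$$\big\|\mathbb E_{P^+}f-\mathbb E_{P^-}f-\kappa(f_x-\bar f)\big\|\le4\eta.$$
Combining this with (3) and (6), we obtain
$$\mathbb E\langle S,H(\xi)\rangle=\sqrt m\,\mathbb E\langle\psi^1,g_1f_Y\rangle\ge\mu\,(\kappa D/2-4\eta).$$

Apply Lemma 10 with $J=O(\log(km))$ chosen so that $\sqrt{2k/2^J}\le\mu\kappa/4$. This gives
$$\kappa D/4\le\big(4+3(J+1)/\mu\big)\eta,$$
which is the required bound. ∎

We turn to the lower bounds. With the notation of Section 5, define
$$\Phi(t)=\mathbf 1_{|t|>\tau_0}\,|t|\min\{|t|,\tau_1\}.$$

**Lemma 11.** *Suppose that the idioms and a number $\beta>0$ satisfy:*

- *(a) $\|A\|\le M$;*
- *(b) $|t_j(x^l)|\le\tau_0$ whenever $j\ne l$;*
- *(c) $\sum_j\Phi(t_j(z))\le\beta^2$ for every caption $z$.*

*Then the embedding (1) has $\eta(u)\le2\pi\beta/(LM)$. Moreover, every decomposable approximation has root mean square error at least $1/(\sqrt2M)$ on the idioms.*

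*Proof.* Up to a decomposable map, $u$ equals $(w/M,0,0)$, where
$$w_z=\big(t_j(z)\,(e^{\mathrm i\theta(t_j(z))}-1)\big)_{j\le N}\in\mathbb C^N.\tag{7}$$
We have $t_l(x^l)=1-1/n\ge\tau_1$. Together with (b), this gives $w_{x^l}=-2(1-1/n)e_l$, where $e_l$ is the $l$-th basis vector.

The values of a decomposable map span a real subspace of dimension at most $kn=N/2$. If $\Pi$ is the orthogonal projection onto such a subspace, then $\sum_l\|\Pi e_l\|^2\le N/2$. Hence $\sum_l\|e_l-\Pi e_l\|^2\ge N/2$. Since $2(1-1/n)\ge1$, the second claim follows.

For the first claim, we show that all $r,s\ge0$ satisfy
$$rs\,|\log(\bar s/\bar r)|\le r^2+\Phi(s).\tag{8}$$
We may assume that $r,s>0$ and $\bar r\ne\bar s$. If $s<r$, then $1\le\bar r/\bar s\le r/s$, so the left side is at most $rs\log(r/s)\le r^2$. If $s>r$, then $s>\tau_0$ and $r<\tau_1$. Thus $r\le\bar r$, and the left side is at most $s\bar r\log(\bar s/\bar r)\le s\bar s=\Phi(s)$.

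For a unit vector $v\in\mathbb C^N$, consider the additive function
$$h(z)=\operatorname{Re}\sum_jv_j^*\,t_j(z)\big(e^{\mathrm i\theta(\beta|v_j|)}-1\big).$$
Apply (8) with $r=\beta|v_j|$ and $s=|t_j(z)|$, and then use (c). We get
$$|\langle w_z,v\rangle-h(z)|\le\sum_j|v_j|\,|t_j(z)|\,\big|\theta(t_j(z))-\theta(\beta|v_j|)\big|\le\frac{\pi}{L\beta}\,(\beta^2+\beta^2).\qquad∎$$

**Lemma 12** (Random idioms). *Suppose that $n\le k^2$. Let $B$ be binomial with parameters $k$ and $1/n$, and put $t=B/k-1/n$. If $\lambda>0$ satisfies*
$$\mathbb E\big[e^{\lambda\Phi(t)}\mathbf 1_{|t|>\tau_0}\big]\le N^{-3},\tag{9}$$
*then there are idioms satisfying (a)–(c), with $M\ge1$ an absolute constant and $\beta^2=3k\log n/\lambda$.*

*Proof.* Draw the idioms independently and uniformly. For $j\ne l$, the overlap $t_j(x^l)$ has the law of $t$. By (9) and a union bound, (b) fails with probability at most $1/N\le1/8$.

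For fixed $z$, the overlaps $t_j(z)$ are independent copies of $t$. Therefore
$$\mathbb E\exp\Big(\lambda\sum_j\Phi(t_j(z))\Big)\le(1+N^{-3})^N\le2.$$
By Markov's inequality and a union bound over $z$, condition (c) fails with probability at most $2n^{k}n^{-3k}\le1/8$.

Finally, $\sqrt k\,A$ is the sum over $(j,i)$ of the independent centered matrices $E_{j,(i,x^j_i)}-\mathbb E\,E_{j,(i,x^j_i)}$, where $E_{j,(i,a)}$ is a matrix unit. Symmetrization with independent signs $\sigma_{ji}$ gives
$$\sqrt k\,\mathbb E\|A\|\le2\,\mathbb E\Big\|\sum_{j,i}\sigma_{ji}E_{j,(i,x^j_i)}\Big\|.$$
The last matrix has $k$ nonzero entries in each row. The number $Q$ of nonzero entries in a column is binomial with mean $2k$, so $\mathbb Ee^Q\le e^{4k}$. The largest column count thus has expectation at most $4k+\log(kn)\le7k$.

Applying the Bandeira–van Handel bound conditionally on the idioms gives $\mathbb E\|A\|\le C$. For a suitable absolute $M$, condition (a) then fails with probability at most $1/2$. The three failure probabilities sum to less than one. ∎

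**Proof of Theorem 7.** (1) We may assume that $\delta\le1$. Since words can be duplicated afterwards, we may also assume that $n=\lceil k^{1+\delta}\rceil\le k^2$. Then $N\le k^4$. Put $r=\lceil24/\delta\rceil$.

If $k<4r$, use the parity $u_z=\pm1$ of two binary factors, extended by duplicate words and dummy factors. It has $D=\eta=1$, and every additive function has root mean square error at least $1$ on its four original captions. This suffices if $C_\delta$ is large enough.

If $k\ge4r$, take
$$\tau_0=\frac rk,\qquad\tau_1=\frac{2r}k,\qquad\lambda=\frac{\delta k^2\log k}{4r}.$$
Since $t\ge-1/n\ge-\tau_0$, the event $|t|>\tau_0$ implies that $B>r$ and $\Phi(t)\le2rB/k^2$. Also
$$\Pr[B=j]\le(k/n)^j/j!\le k^{-\delta j}/j!.$$
The left side of (9) is therefore at most
$$\sum_{j>r}\frac{k^{-\delta j/2}}{j!}\le k^{-\delta r/2}\le k^{-12}\le N^{-3}.$$
Lemma 12 gives $\beta^2\le24r/(\delta k)\le r^2/k$. Since $L=\log2$, Lemma 11 proves the claim.

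(2) Here $n\le k$ and $N\le k^3$. Take
$$\tau_0=\sqrt{\frac{96\log k}{kn}},\qquad\tau_1=\frac1n,\qquad\lambda=\frac{kn}8.$$
The hypothesis gives $L=\frac12\log\frac{k}{96n\log k}\ge\log2$. By Bernstein's inequality,
$$\Pr[|t|\ge s]\le2\exp\Big(-\frac{ks^2}{2(1/n+s/3)}\Big)\le2\exp\big(-3\lambda s\min\{s,1/n\}\big).$$
Thus $Y=\lambda|t|\min\{|t|,1/n\}$ satisfies $\Pr[Y\ge y]\le2e^{-3y}$, and so $\mathbb Ee^{2Y}\le5$.

On the event $|t|>\tau_0$, we have $Y=\lambda\Phi(t)>12\log k$. The left side of (9) is therefore at most $5k^{-12}\le N^{-3}$. Lemma 12 gives $\beta^2=24\log n/n$, and Lemma 11 proves the claim. ∎

**Proof of Corollary 8.** The upper bounds follow from Theorems 3 and 6. Lemma 5 gives $1\le K_{\rm ci}\le4K_{\rm an}$. It thus suffices to prove the lower bounds on $K_{\rm ci}$ for large $k$.

Part 1 follows from Theorem 7(1). If $k\ge n^{1+\delta}$, then $k/n\ge k^{\delta/(1+\delta)}$. For $k$ large in terms of $\delta$, Theorem 7(2) applies and $\log\frac{k}{96n\log k}\ge c_\delta\log k$. This proves part 2.

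For the general lower bound, apply Theorem 7(2) with
$$n'=\min\{n,\lfloor k/(384\log k)\rfloor\}$$
in place of $n$, and then duplicate words. This gives $K_{\rm ci}(k,n)\ge c\sqrt{n'/\log n'}\ge c'R(k,n)/\log k$. ∎

**Proof of Proposition 9.** Take the map $w$ in (7) from the proof of Theorem 7(1), with $\delta=1$ and $r=24$. View its values in $\mathbb R^{2N}$. We have $\eta(w)\le C/\sqrt k$. By (c),
$$\sum_j|(w_z)_j|\le2\sum_{j:|t_j(z)|>\tau_0}|t_j(z)|\le2\beta^2/\tau_0\le48.$$

Let $u=Gw$, where $G$ is a $d\times2N$ matrix with independent $\mathcal N(0,1/d)$ entries. The function $\rho(v)=D(\langle w,v\rangle)$ is a seminorm, and $\rho(v)\le48\max_j|v_j|$. Hence $\mathbb E\rho(g)\le C\sqrt{\log k}$ for a standard Gaussian vector $g$. Chevet's inequality gives
$$\mathbb E\,\eta(u)=\mathbb E\max_{\|y\|=1}\rho(G^\top y)\le C/\sqrt k.$$
So $\eta(u)\le4C/\sqrt k$ with probability at least $3/4$.

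The vectors $u_{x^l}$ are the rows of an $N\times d$ matrix of independent Gaussians with a common variance of at least $1/d$. The restrictions of additive functions to the idioms form a fixed subspace of $\mathbb R^N$ of dimension at most $N/2$. Projecting each column onto the orthogonal complement of this subspace shows that $N\,D(u)^2\ge\chi/d$, where $\chi$ is chi-squared with at least $dN/2$ degrees of freedom.

By Chebyshev's inequality, $\chi\ge dN/4$ with probability at least $1/2$, and then $D(u)\ge1/2$. Both conclusions therefore hold for some $G$. ∎

## B. Additional Results and Discussions

**Product weights.** The losses in Corollary 8 require correlated words. Fix any product distribution on captions, and let $u=\sum_{T\subset[k]}u^T$ be the associated orthogonal interaction (ANOVA) decomposition. The approximation $\tilde u$ of [1, Proposition 4] consists of the terms with $|T|\le1$.

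The following computation is standard. Form an analogy from two independent captions and a fixed set $I$ of factors. By orthogonality, its expected squared error is $4\sum_T\mathbb E\|u^T\|^2$, where the sum runs over the sets $T$ that meet both $I$ and its complement. A uniformly random $I$ splits each $T$ with $|T|\ge2$ with probability at least $1/2$. Hence
$$\mathbb E\|u_z-\tilde u_z\|^2\le\Delta(u)^2/2.$$

**Measuring compositionality.** For the embeddings of Theorem 7(1), the mean-square score used in [1] is therefore $O_\delta(1/k)$, and the same holds for every choice of product weights. Under the uniform distribution on the idioms, the best mean-square error is at least an absolute constant. A small score under product weights thus does not certify that ideal words fit a correlated distribution of captions, even when the ideal words are refitted to that distribution.
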